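# A generalized SOR method for quaternion and octonion symmetric linear systems, with a matching lower bound for deterministic solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quaternion and octonion linear systems whose matrix has a real symmetric positive definite part $W$ and real symmetric imaginary parts $T_1,\dots,T_m$, where $m=3$ or $7$. Let $\mu$ be a known bound for the spectral radius of the block Jacobi matrix, and put $q=\mu/(1+\sqrt{1+\mu^2})$. In the complex case $m=1$, the generalized successive overrelaxation (GSOR) method gains a factor $q$ per real solve, whereas Chebyshev-type methods spend $m+1$ solves on this factor. We construct a stationary extension of GSOR whose relative error in the $W$-norm is at most $4q^k$ after $mk+1$ solves with $W$. We then prove that no deterministic algorithm using $N$ real solves and a bounded number of matrix-vector products can guarantee, in all dimensions, a relative error below $q^{N/m}$. Each solve may use a different real combination of $W,T_1,\dots,T_m$, provided that it is positive definite throughout the class. In this model the optimal cost of a factor $q$ is therefore three real solves for quaternions and seven for octonions.

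## 1 Introduction

Let $\mathbb K$ denote the complex numbers, the quaternions or the octonions, with imaginary units $\mathbf i_1,\dots,\mathbf i_m$ and real dimension $d=m+1\in\{2,4,8\}$. We are concerned with the linear system

$$
(W+\mathbf i_1T_1+\dots+\mathbf i_mT_m)\,u=b,\qquad u,b\in\mathbb K^n, \tag{1}
$$

where $W,T_1,\dots,T_m\in\mathbb R^{n\times n}$ are symmetric and $W$ is positive definite. The matrices $T_j$ may be indefinite and need not commute. If $E_j\in\mathbb R^{d\times d}$ represents left multiplication by $\mathbf i_j$, then

$$
E_j^T=-E_j,\qquad E_jE_l+E_lE_j=-2\delta_{jl}I, \tag{2}
$$

and (1) has the real form

$$
(\mathcal D+\mathcal K)u=b,\qquad \mathcal D=I_d\otimes W,\qquad \mathcal K=\sum_{j=1}^mE_j\otimes T_j=-\mathcal K^T. \tag{3}
$$

For $\mu>0$, let $\mathcal C_n(\mu)$ be the class of systems (3) for which the spectral radius $\rho(\mathcal D^{-1}\mathcal K)$ is at most $\mu$. Throughout, $\|u\|_W=(u^T\mathcal Du)^{1/2}$ and

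$$
q=\frac{\mu}{1+\sqrt{1+\mu^2}},\qquad \alpha=1-q^2=\frac{2}{1+\sqrt{1+\mu^2}},\qquad\text{so that}\quad \alpha\mu=2q. \tag{4}
$$

For the complex system $(W+\mathbf iT)(x+\mathbf iy)=b_1+\mathbf ib_2$, Salkuyeh, Hezari and Edalatpour [14] proposed the following alternative to the MHSS method of Bai, Benzi and Chen [1].

**The GSOR iteration method.** *Starting from $x^{(0)},y^{(0)}$, solve for $k=0,1,\dots$*

$$
\begin{cases}
Wx^{(k+1)}=(1-\alpha)Wx^{(k)}+\alpha(b_1+Ty^{(k)}),\\
Wy^{(k+1)}=(1-\alpha)Wy^{(k)}+\alpha(b_2-Tx^{(k+1)}).
\end{cases}
$$

They showed that (4), with $\mu=\rho(W^{-1}T)$, is the best parameter and that the convergence factor is then $q^2$. Thus one real solve gains a factor $q$. Like Young's theory [17], their analysis rests on the two-cyclic structure of the real form. This structure is absent for quaternions and octonions, where every component of $u$ is in general coupled to every other.

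A classical method that applies to all systems (3) is the stationary form of the Chebyshev iteration; see Golub and Varga [7].

**The second-order Richardson method.** *Starting from $u^{(-1)}=u^{(0)}$, solve for $k=0,1,\dots$*

$$
\mathcal Du^{(k+1)}=(1-\alpha)\mathcal Du^{(k-1)}+\alpha(b-\mathcal Ku^{(k)}). \tag{5}
$$

Its convergence factor is $q$, but a step takes $d$ real solves. The Krylov method of Concus and Golub [5] and Widlund [16] has the same worst-case factor and the same number of solves per step. A recent study of it is given by Higgins, Reed and Szyld [9]. When $d=2$, the iteration (5) splits into two independent copies of GSOR, and one copy can be discarded [7]. No such splitting is available in general for $d=4$ or $8$.

Structure-preserving Krylov methods for quaternion systems have been developed by Jia and Ng [11], by Li, Wang and Zhang [12], and by Huang, Li and Li [10]. They operate on whole quaternion vectors, so applying $W$ as a preconditioner again takes four real solves. Chen, Uhlmann and Ye [3] studied the least number of complex inversions needed to invert a quaternion matrix directly. Dereziński, Epperly and Meyer [6] and Shamir [15] proved lower bounds for iterative solvers, including randomized ones. These bounds count products with the whole matrix, and they do not concern solves with its real parts.

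In this paper we determine how much of the advantage of GSOR extends beyond the complex numbers. The saving for $d=2$ could be read as half of the solves or as one solve per step. We show that the second reading is the correct one. We give a stationary method that gains a factor $q$ with $d-1$ solves. We also prove that no deterministic algorithm does better uniformly in $n$, if it accesses the matrices through a bounded number of products and through solves with real combinations that are positive definite on all of $\mathcal C_n(\mu)$. The complex case serves as a baseline, and the main content lies in the cases $d=4$ and $8$. Exact arithmetic is assumed.

Section 2 presents the method and its error bound. The lower bound is proved in Section 3. Section 4 contains examples, and Section 5 closes the paper.

## 2 The new method

Theorems 1 and 2 below hold for any matrices $E_1,\dots,E_m$ satisfying (2), whether or not $d=m+1$.

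Let $P_0,P_1$ be orthogonal projectors on $\mathbb R^d$, both of rank $p$, such that

$$
P_0P_1=0,\qquad P_0E_jP_0=P_1E_jP_1=0\quad(j=1,\dots,m). \tag{6}
$$

Since the $E_j$ are skew-symmetric, the projectors onto two different coordinate axes always satisfy (6), with $p=1$. Put $Q=I-P_0-P_1$ and $P_k=P_{k\bmod 2}$. We use the same letters for $P_k\otimes I_n$ and $Q\otimes I_n$, which commute with $\mathcal D$.

**The extended GSOR iteration method.** *Let $\alpha$ be given by (4) and let $\theta=1/(1+q^2)$. From an initial guess $u^{(0)}$, set $w^{(0)}=P_0u^{(0)}$, $w^{(-1)}=P_1u^{(0)}$ and $z^{(0)}=z^{(-1)}=Qu^{(0)}$. For $k=0,1,\dots$, solve*

$$
\begin{cases}
\mathcal Dw^{(k+1)}=(1-\alpha)\mathcal Dw^{(k-1)}+\alpha P_{k+1}\big[b-\mathcal K\big(w^{(k)}+\theta z^{(k)}+(1-\theta)z^{(k-1)}\big)\big],\\[1mm]
\mathcal Dz^{(k+1)}=(1-\alpha)\mathcal Dz^{(k-1)}+\alpha Q\big[b-\mathcal K\big(w^{(k)}+w^{(k+1)}+z^{(k)}\big)\big].
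\end{cases}\tag{7}
$$

*For $k\ge1$, the approximate solution is*

$$
u^{(k)}=\theta\big(w^{(k)}+w^{(k+1)}+z^{(k)}\big)+(1-\theta)\big(w^{(k-2)}+w^{(k-1)}+z^{(k-2)}\big). \tag{8}
$$

Here $w^{(k)}\in\operatorname{ran}P_k$ and $z^{(k)}\in\operatorname{ran}Q$. The first line of (7) takes $p$ solves with $W$ and the second takes $d-2p$. One Cholesky factorization serves the whole iteration, and no inner products are needed. If $d=2$ and $P_1$ selects the real part, then $Q=0$ and two steps of (7) form one GSOR step.

In general, two groups of components are updated alternately, and the remaining components are updated at every step. The weight $\theta$ is chosen so that this coupling conserves a quadratic form of the rescaled errors. The use of such a form is borrowed from the energy analysis of leapfrog schemes with local time steps; see, for example, [4].

**Lemma 1.** *Let $\mathcal N$ be real and skew-symmetric with $\|\mathcal N\|_2\le1$, and let $c,s$ be real with $c^2+s^2=1$. Suppose that $w_k\in\operatorname{ran}P_k$ and $z_k\in\operatorname{ran}Q$, $k\ge-1$, satisfy*

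$$
\begin{aligned}
w_{k+1}-w_{k-1}&=2P_{k+1}\mathcal N(w_k+cz_k+sz_{k-1}),\\
z_{k+1}-z_{k-1}&=2Q\mathcal N(z_k+cw_k+sw_{k+1})
\end{aligned}\tag{9}
$$

*for $k\ge0$. Put $\Sigma_k=\|w_k\|_2^2+\|w_{k-1}\|_2^2+\|z_k\|_2^2+\|z_{k-1}\|_2^2$. Then, for all $k\ge0$,*

$$
\|w_{k+1}+w_{k-1}\|_2^2\le8\Sigma_0,\qquad \|z_{k+1}+z_{k-1}\|_2^2\le8\Sigma_0 .
$$

*Proof.* Write $[x,y]=x^T\mathcal Ny=-[y,x]$. For $w,w'\in\operatorname{ran}(I-Q)$ and $z,z'\in\operatorname{ran}Q$, define

$$
\begin{aligned}
B&=[z+cw-sw',\;z'+cw'+sw]\\
&=[z,z']+[w,w']+[z,cw'+sw]+[cw-sw',z'],\\
\Sigma&=\|w\|_2^2+\|w'\|_2^2+\|z\|_2^2+\|z'\|_2^2,\qquad \Phi=\Sigma-2B .
\end{aligned}
$$

The squared norms of the two arguments in the first line add up to $\Sigma$. Hence $2|B|\le\Sigma$ and

$$
0\le\Phi\le2\Sigma. \tag{10}
$$

Let $B_k$ and $\Phi_k$ be the values at $(w,w',z,z')=(w_k,w_{k-1},z_k,z_{k-1})$. Take the inner products of the equations (9) with $w_{k+1}+w_{k-1}$ and $z_{k+1}+z_{k-1}$, respectively, and add them. This gives

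$$
\tfrac12(\Sigma_{k+1}-\Sigma_k)=[w_{k+1}+w_{k-1},\,w_k+cz_k+sz_{k-1}]+[z_{k+1}+z_{k-1},\,z_k+cw_k+sw_{k+1}].
$$

The terms $s[w_{k+1},z_{k-1}]$ and $s[z_{k-1},w_{k+1}]$ cancel. Of the remaining terms, those containing the index $k+1$ add up to $B_{k+1}+s[w_k,z_k]$. Those containing the index $k-1$ add up to $-B_k-s[w_k,z_k]$. Therefore $\Phi_{k+1}=\Phi_k$, and $\Phi_k\le2\Sigma_0$ for every $k$.

The terms of $\Phi$ that involve $w'$ are $\|w'\|_2^2+2[w',w+cz+sz']$. Complete the square for $w'\in\operatorname{ran}P_{k+1}$. The minimum over this subspace is nonnegative by (10), so

$$
\Phi_k\ge\|w_{k-1}+P_{k+1}\mathcal N(w_k+cz_k+sz_{k-1})\|_2^2=\tfrac14\|w_{k+1}+w_{k-1}\|_2^2 .
$$

The terms that involve $z$ are $\|z\|_2^2-2[z,z'+cw'+sw]$. In the same way,

$$
\Phi_{k+1}\ge\|z_{k+1}-Q\mathcal N(z_k+cw_k+sw_{k+1})\|_2^2=\tfrac14\|z_{k+1}+z_{k-1}\|_2^2 .
$$

Both estimates follow. $\square$

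**Theorem 1.** *Assume (2) and (6). For every system in $\mathcal C_n(\mu)$ and every $k\ge1$, the vector (8) is computed with $(d-p)k+p$ real solves with $W$ and satisfies*

$$
\|u^{(k)}-u\|_W\le4q^k\|u^{(0)}-u\|_W .
$$

*For the system (1) with $p=1$, the number of solves is $mk+1$.*

*Proof.* Formula (8) needs $k$ full steps of (7) and the first line of one more step, which gives the count.

By (6), $P_{k+1}\mathcal KP_{k+1}=0$. Hence the sequences $P_ku$ and $Qu$ satisfy (7), and (8) returns $u$ for them. Put $c=\sqrt\theta$ and $s=qc$, so that $s^2=1-\theta$. Define

$$
\mathcal N=-\mu^{-1}\mathcal D^{-1/2}\mathcal K\mathcal D^{-1/2},\qquad
w_k=q^{-k}\mathcal D^{1/2}(w^{(k)}-P_ku),\qquad
z_k=cq^{-k}\mathcal D^{1/2}(z^{(k)}-Qu).
$$

The matrix $\mathcal N$ is skew-symmetric, and $\|\mathcal N\|_2=\rho(\mathcal D^{-1}\mathcal K)/\mu\le1$. Since $1-\alpha=q^2$ and $\alpha\mu=2q$, the error equations of (7) are exactly (9). With $\epsilon=u^{(0)}-u$, the starting values give

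$$
\Sigma_0=\|P_0\epsilon\|_W^2+q^2\|P_1\epsilon\|_W^2+\|Q\epsilon\|_W^2\le\|\epsilon\|_W^2 .
$$

From (8),

$$
\mathcal D^{1/2}(u^{(k)}-u)=q^k\big[c^2(w_k+w_{k-2})+c^2q(w_{k+1}+w_{k-1})+c(z_k+z_{k-2})\big].
$$

The three terms are mutually orthogonal, and $c^4(1+q^2)+c^2=2c^2\le2$. Lemma 1 now yields $\|u^{(k)}-u\|_W^2\le16q^{2k}\Sigma_0$. $\square$

In the complex case, GSOR can be improved by first multiplying the system by a scalar [14, 8]. The same device gives a parameter-free method for quaternions.

**Corollary 1.** *Let $\mathbb K$ be the quaternions, and let $W,T_1,T_2,T_3$ be symmetric positive semidefinite with positive definite sum. Multiply (1) from the left by $\omega=(1-\mathbf i_1-\mathbf i_2-\mathbf i_3)/2$, and apply (7)–(8) with $p=1$, $\alpha=2/3$ and $\theta=3/4$. After $3k+1$ solves with $\widetilde W=(W+T_1+T_2+T_3)/2$,*

$$
\|u^{(k)}-u\|_{\widetilde W}\le4\cdot3^{-k/2}\|u^{(0)}-u\|_{\widetilde W}.
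$$

*Proof.* Put $T_0=W$ and $\mathbf i_0=1$. Each $\omega\mathbf i_j$ is a unit quaternion with real part $1/2$. The new system therefore has real part $\widetilde W$ and skew-symmetric part $\widetilde{\mathcal K}=\frac{\sqrt3}2\sum_{j=0}^3J_j\otimes T_j$, with orthogonal matrices $J_j$. The Cauchy–Schwarz inequality gives

$$
|x^T\widetilde{\mathcal K}y|\le\frac{\sqrt3}2\sum_{j=0}^3\big(x^T(I\otimes T_j)x\big)^{1/2}\big(y^T(I\otimes T_j)y\big)^{1/2}\le\sqrt3\,\|x\|_{\widetilde W}\|y\|_{\widetilde W}.
$$

Apply Theorem 1 with $\mu=\sqrt3$, for which $q=1/\sqrt3$. $\square$

## 3 The lower bound

An algorithm is given $n$, $\mu$, $b$ and the matrices $E_j$. It learns about $W,T_1,\dots,T_m$ through two kinds of queries.

- A *product* submits $x\in\mathbb R^n$ and receives $Wx,T_1x,\dots,T_mx$.
- A *solve* submits $g\in\mathbb R^n$ and $\ell\in\mathbb R^m$ with $\mu\|\ell\|_2<1$, and receives $(W+\sum_j\ell_jT_j)^{-1}g$.

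The queries and the output $\tilde u\in\mathbb R^{dn}$ may be arbitrary deterministic functions of the earlier answers. In particular, an algorithm may mix the real components of its vectors, leave their span, and change $\ell$ at every step.

The restriction on $\ell$ admits, up to scaling, every real combination that is nonsingular throughout the class. To see this, write $E(\ell)=\sum_j\ell_jE_j$. For a unit vector $c\in\mathbb R^d$, (2) gives

$$
\Big|\sum_j\ell_j\,x^TT_jx\Big|=\big|(E(\ell)c\otimes x)^T\mathcal K(c\otimes x)\big|\le\mu\|\ell\|_2\,x^TWx ,
$$

so the admitted matrices are positive definite. If $|\beta|\le\mu\|\ell\|_2$, then $\beta W+\sum_j\ell_jT_j$ vanishes for a suitable member $T_j=t_jW$, $\|t\|_2\le\mu$, of the class.

Following the resisting-oracle approach of Nemirovski and Yudin [13], we build the matrices while the algorithm runs. The undiscovered part of the solution is measured by the volume spanned by $m$ coefficient vectors in $\mathbb R^d$. A solve acts on one of these vectors. With $m$ imaginary units available, that vector can always be turned toward a direction orthogonal to all $m$ of them, and the volume then loses at most a factor $q$.

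In this section, $\mathbb R^n$ carries the inner product $\langle y,y'\rangle=y^TW^{-1}y'$ of the current matrix $W$, while $\mathbb R^d$ and $\mathbb R^m$ are Euclidean. Norms $|\cdot|$, adjoints and orthogonal projectors $\Pi$ refer to these inner products and their tensor products. For a unit vector $e\in\mathbb R^m$, the matrix $E(e)$ is orthogonal and skew-symmetric, and $E(e)^2=-I$.

A *configuration* consists of the matrices $W,T_1,\dots,T_m$, two orthogonal subspaces $V,F\subset\mathbb R^n$, and vectors $a\in\mathbb R^d\otimes V$ and $\phi\in\mathbb R^d\otimes F$. We put $Y=V\oplus F$. We also regard $\phi$ as a linear map $F\to\mathbb R^d$, by the rule $(c\otimes f)(y)=\langle f,y\rangle c$.

Let $c_i\in\mathbb R^d$ and $f_i\in\mathbb R^n$, $1\le i\le m$, be the first $m$ coordinate vectors, and fix the right-hand side by

$$
b_0=m^{-1/2}\sum_{i=1}^mc_i\otimes f_i,\qquad b=b_0/\alpha .
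$$

Initially $W=I$, $T_j=0$, $V=\{0\}$, $F=F_0=\operatorname{span}\{f_1,\dots,f_m\}$, $a=0$ and $\phi=b_0$. We consider only configurations obtained from this one by the following operations.

1. *Enlargement.* Adjoin to $F$ a vector orthogonal to $Y$.
2. *Change of metric.* Replace $W$ by a symmetric positive definite matrix for which $\langle y,y'\rangle$ is unchanged whenever $y,y'\in Y$, and also whenever $y\in V$ and $y'\in\mathbb R^n$.
3. *Move $(f,e,r)$.* Here $f\in F$ and $e\in\mathbb R^m$ are unit vectors and $-1<r<1$. Choose a unit vector $\eta\perp Y$, and put
$$
\sigma=\sqrt{1-r^2},\qquad \xi=\sigma f-r\eta,\qquad f'=rf+\sigma\eta .
$$
Replace $V$ by $V\oplus\mathbb R\xi$ and $F$ by $(F\ominus\mathbb Rf)\oplus\mathbb Rf'$. Add $\frac\mu2e_j(\eta\xi^T+\xi\eta^T)$ to $T_j$. With $E=E(e)$ and $c=\phi(f)$, add $\gamma\otimes\xi$ to $a$ and replace the term $c\otimes f$ of $\phi$ by $c'\otimes f'$, where
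$$
\gamma=\sigma(I-rqE)^{-1}c,\qquad c'=(rI-qE)(I-rqE)^{-1}c. \tag{11}
$$

The move is modelled on the Takenaka–Malmquist construction of orthogonal rational functions [2], and $c'$ is obtained from $c$ by a Blaschke factor. Since $E^2=-I$,

$$
c'=\beta_1c+\beta_2Ec,\qquad \beta_1^2+\beta_2^2=\frac{r^2+q^2}{1+r^2q^2}\ge q^2, \tag{12}
$$

with real $\beta_1,\beta_2$. For $r=0$ we have $\xi=f$ and $|c'|=q|c|$.

**Lemma 2.** *Every configuration has the following properties.*

*(i) The system (3) belongs to $\mathcal C_n(\mu)$.*

*(ii) If $Wx\in V$, then later operations do not change $Wx,T_1x,\dots,T_mx$.*

*(iii) We have $\alpha|a|^2=1-|\phi|^2$, and the solution $u$ of (3) satisfies $|\mathcal Du-a|\le2|\phi|/\alpha$.*

*Proof.* Let $\xi_i,\eta_i,e^{(i)}$ be the data of the moves made so far. The $\xi_i$ form an orthonormal basis of $V$. The $\eta_i$ are orthonormal, lie in $Y$, and are orthogonal to $F_0$. A change of metric preserves these facts. Hence

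$$
U=\sum_iE(e^{(i)})\otimes\eta_i\langle\xi_i,\cdot\rangle
$$

satisfies $U^*U=I\otimes\Pi_V$ and $U^*b_0=0$. By the definition of the $T_j$,

$$
\mathcal K\mathcal D^{-1}=\frac\mu2(U-U^*).
$$

This operator has norm at most $\mu$, which proves (i).

A change of metric leaves $W^{-1}y$ unchanged for $y\in V$, and it does not alter the $T_j$. If $Wx\in V$, then the vectors of a later move satisfy $\xi^Tx=\langle\xi,Wx\rangle=0$ and $\eta^Tx=0$. This proves (ii).

For (iii), we first show that

$$
a+\phi+qUa=b_0. \tag{13}
$$

This holds initially and is unaffected by the first two operations. A move preserves it if

$$
\gamma\otimes\xi+c'\otimes f'+qE\gamma\otimes\eta=c\otimes f .
$$

Since $f=\sigma\xi+rf'$ and $\eta=-r\xi+\sigma f'$, this amounts to $(I-rqE)\gamma=\sigma c$ and $c'+\sigma qE\gamma=rc$. Both follow from (11).

Now $a\perp\phi$, $b_0\perp Ua$ and $|Ua|=|a|$. Thus (13) gives $|a|^2+|\phi|^2=1+q^2|a|^2$, which is the first assertion. By (4) and (13),

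$$
\alpha(I+\mathcal K\mathcal D^{-1})a=(I-qU^*)(I+qU)a=b_0-(I-qU^*)\phi .
$$

Therefore $\alpha(I+\mathcal K\mathcal D^{-1})(\mathcal Du-a)=(I-qU^*)\phi$. Since $\mathcal K\mathcal D^{-1}$ is skew-adjoint, the inverse of $I+\mathcal K\mathcal D^{-1}$ has norm at most one. The second assertion follows. $\square$

We call a query *settled* if $Wx\in V$, where $x$ is the vector submitted to a product or returned by a solve. By Lemma 2(ii), the answer to a settled query remains correct after all later operations.

Let $\Delta$ be the product of the $m$ largest singular values of $\phi:F\to\mathbb R^d$. Equivalently, $\Delta$ is the largest $m$-dimensional volume spanned by the images of $m$ orthonormal vectors of $F$. Enlargements and changes of metric leave the $d\times d$ matrix $\phi\phi^*$, and hence $\Delta$, unchanged. The initial value is $\Delta_0=m^{-m/2}$, and the arithmetic–geometric mean inequality gives

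$$
|\phi|\ge\sqrt m\,\Delta^{1/m}=(\Delta/\Delta_0)^{1/m}. \tag{14}
$$

The next two lemmas bound the effect of a query on $\Delta$.

**Lemma 3.** *Let $\Delta>0$, $n\ge\dim Y+3$ and $0<\varepsilon<1$. Any product can be settled so that the new volume is at least $(1-\varepsilon)\Delta$. In doing so, $\dim Y$ grows by at most two and $\dim F$ by at most one.*

*Proof.* Let $x$ be the submitted vector. We may assume $Wx\notin V$. Then the functional $h\mapsto x^Th=\langle Wx,h\rangle$ is not identically zero on $V^\perp$. Since $F$ is a proper subspace of $V^\perp$, there is $h\in V^\perp\setminus F$ with $x^Th\ne0$.

Keep the inner product on $V$ and on $F$, and keep $V$ orthogonal to the present subspace $V^\perp$. Redefine the inner product on $V^\perp$ so that $h\perp F$ and $|h|$ is as small as we please. This is a change of metric.

Put $y=Wx$ for the new $W$. Since $\langle y,y'\rangle=x^Ty'$, the vector $y_0=\Pi_Yy$ and its norm do not depend on $|h|$. On the other hand, $|y|\ge|x^Th|/|h|\to\infty$ as $|h|\to0$.

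Adjoin $y-y_0$ to $F$. Then make a move with $r=0$, any unit vector $e$, and

$$
f=\frac{y-\Pi_Vy}{|y-\Pi_Vy|}.
$$

Afterwards $y\in V$, so the query is settled. Lemma 2(iii) gives $|\phi|\le1$, so the coefficient of this move satisfies $|c|\le|y_0|/|y-y_0|$. This tends to zero with $|h|$. The move changes $\phi\phi^*$ by $c'c'^T-cc^T$, and the claim follows from the continuity of eigenvalues. $\square$

**Lemma 4.** *Let $\Delta>0$ and $n\ge\dim Y+3$. Any solve can be settled so that the new volume is at least $q\Delta$. In doing so, $\dim Y$ grows by at most three and $\dim F$ by at most one.*

*Proof.* Let $(g,\ell)$ be the query. After at most one enlargement, $g\in Y$. Write $F=G\oplus J$ orthogonally, where $G$ is an $m$-dimensional subspace on which the volume $\Delta$ is attained. Put

$$
S=\sum_j\ell_jT_jW^{-1}=\frac\mu2\sum_i\ell^Te^{(i)}\big(\eta_i\langle\xi_i,\cdot\rangle+\xi_i\langle\eta_i,\cdot\rangle\big).
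$$

This operator is self-adjoint, maps $Y$ into $Y$, and vanishes on $Y^\perp$. We must make moves after which the solution $y$ of $(I+S)y=g$ lies in $V$. The answer to the query is then $W^{-1}y$.

*Step 1: the effect of one move.* For a unit vector $e\in\mathbb R^m$, define $r(e)\in(-1,1)$ and $\chi(e)\in[\frac12,1]$ by

$$
\frac{r(e)}{1+r(e)^2}=\frac\mu2\ell^Te,\qquad \chi(e)=\frac1{1+r(e)^2}.
$$

This is possible because $\mu\|\ell\|_2<1$. The function $\chi$ is continuous and even.

Consider a move $(f,e,r)$ with $r=r(e)$. Let $S'$ be the new operator and let $\hat f=\xi/\sigma=f-(r/\sigma)\eta$. Since $S\eta=0$ and $\langle\eta,\xi\rangle=-r$,

$$
(I+S')\hat f=\hat f+Sf+\frac r{1+r^2}\Big(\frac\eta\sigma-r\hat f\Big)=Sf+\chi(e)f. \tag{15}
$$

The vector $\hat f$ lies in the new space $V$. Moreover, $S'=S$ on the old subspaces $V$ and $F\ominus\mathbb Rf$.

*Step 2: a reduced system.* Fix a unit vector $e^0\in\mathbb R^m$. For $\tau\in[\frac12,1]$, consider the operator

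$$
H(\tau)=\Pi_V+\chi(e^0)\Pi_J+\tau\Pi_G+S
$$

on $Y$. Its first three terms contribute at least $\frac12(|\Pi_Vy|^2+|y|^2)$ to $\langle y,H(\tau)y\rangle$. For the last term,

$$
|\langle y,Sy\rangle|\le\frac{\mu\|\ell\|_2}2\sum_i\big(\langle\xi_i,y\rangle^2+\langle\eta_i,y\rangle^2\big)\le\frac{\mu\|\ell\|_2}2\big(|\Pi_Vy|^2+|y|^2\big).
$$

Hence $H(\tau)$ is positive definite. The components of

$$
H(\tau)^{-1}g=y_V(\tau)+y_J(\tau)+y_G(\tau)
$$

in $V$, $J$ and $G$ depend continuously on $\tau$.

*Step 3: the choice of the imaginary unit.* Let $Z(\tau)$ be the set of unit vectors $e\in\mathbb R^m$ such that

$$
E(e)\,\phi(y_G(\tau))\perp\phi(G). \tag{16}
$$

The space $\phi(G)$ has dimension $m$ and contains $\phi(y_G(\tau))$. If this vector is zero, (16) holds for every $e$. Otherwise, orthogonality to it is automatic, since $E(e)$ is skew-symmetric. In both cases (16) imposes at most $m-1$ linear conditions on $e$. So $Z(\tau)$ is the unit sphere of a nonzero subspace. Because $\chi$ is continuous and even, $\chi(Z(\tau))$ is a nonempty closed interval in $[\frac12,1]$, possibly a single point.

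The set $\{(\tau,e):e\in Z(\tau)\}$ is compact. Therefore the sets

$$
\{\tau:\chi(e)\ge\tau\text{ for some }e\in Z(\tau)\},\qquad\{\tau:\chi(e)\le\tau\text{ for some }e\in Z(\tau)\}
$$

are closed. They cover $[\frac12,1]$ and contain $\frac12$ and $1$, respectively, so they have a common point $\tau$. At this point the interval $\chi(Z(\tau))$ contains $\tau$. Fix this $\tau$ and a vector $e\in Z(\tau)$ with $\chi(e)=\tau$.

*Step 4: the moves.* Put $f=y_G/|y_G|$ and $f_J=y_J/|y_J|$. Make the moves $(f,e,r(e))$ and $(f_J,e^0,r(e^0))$. If $y_G$ or $y_J$ is zero, omit the corresponding move and the corresponding term below. Let $S''$ be the resulting operator. By Step 1,

$$
(I+S'')\big(y_V+|y_J|\hat f_J+|y_G|\hat f\big)=H(\tau)(y_V+y_J+y_G)=g .
$$

The vector in parentheses on the left lies in the new space $V$, so the query is settled.

It remains to estimate the volume. If $y_G=0$, then $G$ and the restriction of $\phi$ to $G$ are unchanged. Otherwise, the new space $F$ contains $G'=(G\ominus\mathbb Rf)\oplus\mathbb Rf'$. Let $c=\phi(f)$ and $\Lambda=\phi(G\ominus\mathbb Rf)$, taken before the moves. By (16), $E(e)c$ is orthogonal to both $c$ and $\Lambda$. Hence (12) gives

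$$
\operatorname{dist}(c',\Lambda)^2=\beta_1^2\operatorname{dist}(c,\Lambda)^2+\beta_2^2|c|^2\ge q^2\operatorname{dist}(c,\Lambda)^2 .
$$

The restriction of $\phi$ to $G\ominus\mathbb Rf$ is unchanged. The volume on $G'$ is therefore at least $q\Delta$. $\square$

**Theorem 2.** *Assume (2), and let $\mu>0$ and $\delta>0$. There is an integer $L$, depending only on $\mu$ and $\delta$, with the following property. Let $n\ge(L+3)(N+M+m+d)$, and consider a deterministic algorithm that makes at most $N$ solves and $M$ products on $\mathcal C_n(\mu)$. Then, for some system in $\mathcal C_n(\mu)$ with $b\ne0$, its output satisfies*

$$
\|\tilde u-u\|_W\ge\big(q^{N/m}-\delta\big)\|u\|_W .
$$

*Proof.* Choose $L\ge1$ so that $\kappa=2q^L/\sqrt\alpha\le\delta/6$, and put $R=N+M+m+d$.

Run the algorithm, settling each query by Lemma 3 or Lemma 4 before answering it. By Lemma 2, at every stage all the answers agree with a member of $\mathcal C_n(\mu)$. When the algorithm stops, settle the $d$ real components of $\tilde u$ as additional products. Denote the resulting data by $V_*,a_*,\phi_*$. Then $\mathcal D\tilde u\in\mathbb R^d\otimes V_*$, $\dim F\le R$ and $\dim Y\le3R$. The volume is at least $(1-\varepsilon)^{M+d}q^N\Delta_0$. If $\varepsilon$ was chosen small enough, (14) gives

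$$
|\phi_*|\ge q^{N/m}-\delta/2 .
$$

Now perform $L$ further rounds. In each round, take an orthonormal basis of $F$ and make a move with $r=0$ at each of its vectors. A round multiplies $|\phi|$ by $q$ and increases $\dim Y$ by at most $R$. The assumed dimension therefore suffices for the whole construction.

The final system belongs to $\mathcal C_n(\mu)$ and reproduces all the answers, so the algorithm returns $\tilde u$ on it. Let $a$ be the final vector. Then $a-a_*\perp\mathbb R^d\otimes V_*$, and Lemma 2(iii) yields

$$
\alpha|a-a_*|^2=(1-q^{2L})|\phi_*|^2,\qquad \sqrt\alpha\,|a|\le1,\qquad \sqrt\alpha\,|\mathcal Du-a|\le\kappa .
$$

Since $\|x\|_W=|\mathcal Dx|$ and $|\mathcal D\tilde u-a|\ge|a-a_*|$, we obtain

$$
\frac{\|\tilde u-u\|_W}{\|u\|_W}\ge\frac{\sqrt{1-q^{2L}}\,|\phi_*|-\kappa}{1+\kappa}\ge|\phi_*|-3\kappa\ge q^{N/m}-\delta .
$$

The middle inequality uses $|\phi_*|\le1$ and $\sqrt{1-q^{2L}}\ge1-\kappa$. $\square$

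For $0<\varepsilon<1$, let $N(\varepsilon)$ be the least number of solves with which deterministic algorithms can guarantee $\|\tilde u-u\|_W\le\varepsilon\|u\|_W$ on $\mathcal C_n(\mu)$ for every $n$. Any number of products is allowed, provided that it is bounded independently of $n$.

**Corollary 2.** *For complex, quaternion and octonion systems (1), that is, for $m=1,3,7$, and for every $\mu>0$,*

$$
m\,\frac{\ln(1/\varepsilon)}{\ln(1/q)}\le N(\varepsilon)\le m\left\lceil\frac{\ln(4/\varepsilon)}{\ln(1/q)}\right\rceil+1 .
$$

*Thus the optimal convergence factor per real solve in this model is $q^{1/m}$, and the method (7)–(8) attains it.*

*Proof.* Letting $\delta\to0$ in Theorem 2 gives $\varepsilon\ge q^{N(\varepsilon)/m}$. The upper bound is Theorem 1 with $p=1$ and $u^{(0)}=0$. $\square$

The method factors only $W$, whereas the lower bound allows a new matrix in every solve. On the class $\mathcal C_n(\mu)$, these additional factorizations do not improve the worst-case rate.

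## 4 Examples

The examples below illustrate the theorems. The numbers are evaluated from the proved bounds and are not measurements.

**Example 1.** For quaternions, the matrix in (3) is

$$
\mathcal D+\mathcal K=\begin{pmatrix}W&-T_1&-T_2&-T_3\\T_1&W&-T_3&T_2\\T_2&T_3&W&-T_1\\T_3&-T_2&T_1&W\end{pmatrix}.
$$

Let $P_1$ and $P_0$ select the first and second components. Successive steps of (7) then update the components $1,3,4$, next $2,3,4$, and so on. Table 1 gives the two bounds of Corollary 2 for $\varepsilon=10^{-6}$. Its last column is $4\lceil\ln(1/\varepsilon)/\ln(1/q)\rceil$, the cost of a method that gains a factor $q$ per four solves with no constant in its error bound.

**Table 1.** Numbers of real solves for quaternion systems, with $\varepsilon=10^{-6}$.

| $\mu$ | Necessary (Theorem 2) | Sufficient (Theorem 1) | Four solves per factor $q$ |
|---|---|---|---|
| 1 | 48 | 55 | 64 |
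| 10 | 416 | 460 | 556 |
| 100 | 4145 | 4564 | 5528 |

**Example 2.** Consider quaternion systems with $T_3=0$, so that $m=2$ and $d=4$. The planes $\operatorname{span}\{1,\mathbf i_3\}$ and $\operatorname{span}\{\mathbf i_1,\mathbf i_2\}$ satisfy (6) with $p=2$. Then $Q=0$, and (7) is a two-block SOR iteration. By Theorems 1 and 2, the optimal cost of a factor $q$ is two solves. The full factor-two advantage of GSOR thus survives with two imaginary parts. With the third it drops to $4/3$.

**Example 3.** Consider octonion systems with $T_7=0$, so that $m=6$ and $d=8$. By (2), $E_jc\perp E_7c$ for every $c$ and every $j\le6$. Hence the two orthogonal planes $\operatorname{span}\{c,E_7c\}$ with $c=1$ and $c=\mathbf i_1$ satisfy (6) with $p=2$. The two theorems match again, and the optimal cost of a factor $q$ is six solves.

## 5 Conclusion

We have extended the GSOR method to quaternion and octonion symmetric systems with a positive definite real part. The extension gains the factor $q$ with one real solve per imaginary unit. No deterministic algorithm in the model of Section 3 has a better worst-case rate uniformly in the dimension. Compared with the Chebyshev iteration, the best possible speedup in real solves is therefore $2$ for complex numbers, $4/3$ for quaternions and $8/7$ for octonions.

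The hard matrices are large and may be dense and ill-conditioned, so faster methods may exist for particular discretizations. The lower bound concerns a single right-hand side. It does not cover solves with matrices shifted by the identity, such as those used in MHSS. We do not know whether randomization, or the joint treatment of several right-hand sides, can bring the quaternion cost below three solves. We also do not know the optimal rate for the semidefinite subclass in Corollary 1.
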